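# Sequential Group Composition: A Short Route to Stepwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a two-layer network trained to multiply $k$ elements of a finite group pick up one irreducible representation at a time? Marchetti et al. (2026) answered this within the Alternating Gradient Flows framework, by solving two optimization problems in the Fourier coefficients of the weights. We give a short proof of their theorem that works with real invariant subspaces instead. The order of learning comes from counting eigenvalue multiplicities, the loss bound and the learned function from Pythagoras, and the width from Lagrange interpolation. The proof covers every finite group, sequence length and activation that they allow, with the same width and the same alignment assumption. It also handles ties between representations and resolves an ambiguous constant in the quaternionic case.

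## 1 Introduction

Multiplication in a finite group is one of the few nonlinear tasks for which we can predict the features a network will learn. In the *sequential group composition* task of Marchetti et al. (2026), a network sees encodings of $g_1,\dots,g_k\in G$ and must output the encoding of

$$g_{1:k}:=g_1\cdots g_k .$$

Their main result describes an idealized training process as a staircase. At each step, new neurons select the remaining irreducible representation (irrep) with the highest score, and then fit exactly the part of the target belonging to it. The result consists of their Theorems 4.1 and 4.3, joined by an induction.

The original proof turns selection into an optimization over products of complex matrices. It turns fitting into two systems of tensor equations, which must be derived, solved and substituted back. We prove both theorems, under the same numbering, without these computations.

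**Our contributions.**

1. **Selection by multiplicity (Appendix B.2).** The score of an irrep follows from Cauchy–Schwarz and the trace of a covariance matrix. One argument covers real, complex and quaternionic irreps.
2. **Fitting by projection (Appendix B.3).** One orthogonal decomposition gives the loss bound, the learned function and the independence of successive steps.
3. **Width by interpolation (Appendix B.4).** We expand the target directly into neurons, so there are no optimality equations to verify.

From representation theory we use only the two textbook facts stated in Section 3.1. No lemma of the original paper is assumed.

## 2 Related Work

**Mechanistic interpretability.** Fourier features were observed in modular addition by Nanda et al. (2023), and irrep features in non-Abelian composition by Chughtai et al. (2023). Morwani et al. (2024) explained such features by margin maximization, which also leads to a single-neuron optimization problem.

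**Learning dynamics.** Kunin et al. (2025) introduced Alternating Gradient Flows (AGF) and treated cyclic groups with $k=2$. The closest work to ours is Marchetti et al. (2026). The theorem and its inductive structure are theirs, and we know of no other proof in this generality. He et al. (2026) prove that neurons converge to single irreps in a different setting, with two one-hot inputs, cross-entropy loss and projected gradient flow.

**Computational expressivity.** Explicit solutions for Abelian groups appear in Gromov (2023) and Tian (2024), and for $k$-term modular addition in Li et al. (2024). The tools we bring to the problem are classical, chiefly the multiplicity argument used by Gowers (2008) and multiplication by interpolation (Toom, 1963). Appendix C gives the origin of each step.

## 3 A Sequence Task with Orthogonal Blocks

### 3.1 Brief Primer on Real Harmonic Analysis

**Translations.** Let $G$ be a finite group, and let $\mathbb E$ denote a uniform average. Equip $\mathbb R^G$ with the standard inner product. For $v\in\mathbb R^G$, put $v_g[h]=v[gh]$. The map $v\mapsto v_g$ is orthogonal, and $(v_g)_h=v_{gh}$. A subspace is *invariant* if all these maps preserve it. It is *minimal* if it is minimal among nonzero invariant subspaces.

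**Blocks.** Let $\mathcal J$ contain one unitary irrep from each class under isomorphism and complex conjugation. For $\rho\in\mathcal J$ of dimension $n_\rho$, define its *block* and the Fourier coefficient of $v$ by

$$V_\rho=\{\,g\mapsto \operatorname{Re}\operatorname{Tr}(\rho(g)s)\;:\;s\in\mathbb C^{n_\rho\times n_\rho}\},\qquad \widehat v[\rho]=\sum_{g}v[g]\,\rho(g)^\dagger .$$

Write $\langle A,B\rangle_\rho=n_\rho\operatorname{Tr}(A^\dagger B)$, with norm $\|\cdot\|_\rho$. Two constants depend on the type of $\rho$:

| Type of $\rho$ | $c_\rho$ | $d_\rho$ |
|---|---|---|
| real: has real matrices in some basis | $1$ | $n_\rho$ |
| complex: $\bar\rho\not\cong\rho$ | $2$ | $2n_\rho$ |
| quaternionic: $\bar\rho\cong\rho$, but not real | $1$ | $2n_\rho$ |

We use the following facts (Serre, 1977, §§2.2–2.4 and §13.2).

**(H1)** The functions $g\mapsto\sqrt{n_\rho/|G|}\,\rho(g)[a,b]$, taken over all irreps up to isomorphism, form an orthonormal basis of $\mathbb C^G$. Hence $\mathbb R^G=\bigoplus_{\rho\in\mathcal J}V_\rho$ orthogonally, and the component $v^\rho\in V_\rho$ of $v$ satisfies

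$$v^\rho[g]=\frac{c_\rho}{|G|}\operatorname{Re}\langle\rho(g)^\dagger,\widehat v[\rho]\rangle_\rho,\qquad \|v^\rho\|^2=\frac{c_\rho}{|G|}\|\widehat v[\rho]\|_\rho^2. \tag{1}$$

**(H2)** An irreducible real representation whose complexification contains $\rho$ has dimension $d_\rho$. Hence every minimal subspace of $V_\rho$ has dimension $d_\rho$.

By cyclicity of the trace, $V_\rho$ is closed under translation on either side. Closure on the left gives $(v^\rho)_g=(v_g)^\rho$, which we write as $v_g^\rho$. Closure on the right gives

$$\Big(g\mapsto\langle u,v_g\rangle=\sum_h u[h]\,v[gh]\Big)\in V_\rho\qquad\text{for all } v\in V_\rho,\ u\in\mathbb R^G. \tag{2}$$

### 3.2 The Task and the Network

Fix $k\ge2$, an encoding vector $x\in\mathbb R^G$, and a monic real polynomial $\sigma$ of degree $k$. A neuron with parameters $\theta=(u_1,\dots,u_k,w)\in(\mathbb R^G)^{k+1}$ computes, on input $\mathbf g\in G^k$,

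$$f(\mathbf g;\theta)=w\,\sigma\Big(\sum_{j=1}^k\langle u_j,x_{g_j}\rangle\Big).$$

A network $\Theta$ is a finite list of neurons, and $f(\mathbf g;\Theta)$ is the sum of their outputs. Its loss is

$$\mathcal L(\Theta)=\tfrac12\,\mathbb E_{\mathbf g}\|x_{g_{1:k}}-f(\mathbf g;\Theta)\|^2 .$$

A neuron is *aligned* to $\rho$ if all its $k+1$ weight vectors lie in $V_\rho$. Equivalently, their Fourier coefficients are supported on $\rho$ and $\bar\rho$.

## 4 Feature Learning, One Block at a Time

### 4.1 Alternating Gradient Flows (AGF)

AGF models training from vanishing initialization by two alternating phases. Let $\Theta_{\mathcal A}$ be the list of active neurons, which starts empty.

*1. Utility maximization.* Each dormant neuron maximizes, subject to $\|\theta\|=1$, its correlation with the residual:

$$\mathcal U(\theta)=\mathbb E_{\mathbf g}\big\langle f(\mathbf g;\theta),\;x_{g_{1:k}}-f(\mathbf g;\Theta_{\mathcal A})\big\rangle .$$

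*2. Cost minimization.* A group of maximizers becomes active, and the active neurons minimize $\mathcal L$.

As in Marchetti et al. (2026), the results concern the global optima of these two problems.

### 4.2 Learning the Blocks with AGF

**Assumptions on $x$.** We assume that $\sum_g x[g]=0$ and that each $\widehat x[\rho]$ is invertible or zero. Invertibility is used only to construct solutions. The original paper also assumes that the scores below are distinct, which we do not need.

**Sigma-pi-sigma decomposition.** For a neuron, set

$$f^{(\times)}=k!\,w\prod_{j=1}^k\langle u_j,x_{g_j}\rangle,\qquad f^{(+)}=f-f^{(\times)} .$$

For a network, sum these terms over its neurons.

**Inductive setup.** Let $\mathcal R\subseteq\{\rho\in\mathcal J:\widehat x[\rho]\ne0\}$ be the set of irreps still to be learned, and suppose it is nonempty. The inductive hypothesis is

$$x_{g_{1:k}}-f(\mathbf g;\Theta_{\mathcal A})=r_{g_{1:k}},\qquad r=\sum_{\rho\in\mathcal R}x^\rho. \tag{3}$$

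By (1), this is the hypothesis of the original paper. It holds initially, when $\mathcal R$ contains every $\rho$ with $\widehat x[\rho]\neq0$.

**Utility maximization.** Define the *score* of $\rho$ and a normalizing constant by

$$\kappa_\rho=\frac{\|\widehat x[\rho]\|_{\rm op}^{k+1}}{|G|^{(k+1)/2}\;d_\rho^{(k-1)/2}},\qquad \gamma=\frac{k!}{(k+1)^{(k+1)/2}} .$$

**Theorem 4.1.** *Assume (3). Then $f$ and $f^{(\times)}$ have the same utility, and*

$$\max_{\|\theta\|=1}\mathcal U(\theta)=\gamma\max_{\rho\in\mathcal R}\kappa_\rho .$$

*Every maximizer is aligned to a single $\rho_*\in\mathcal R$ of maximal score.*

**Cost minimization.** We keep the alignment hypothesis of the original paper.

**Assumption 4.2.** *In the cost minimization phase, every active neuron keeps the alignment it had on activation.*

**Theorem 4.3.** *Let $\Theta$ consist of $N$ neurons aligned to $\rho\in\mathcal R$. Then*

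$$\mathcal L(\Theta)\ \ge\ \frac12\Big(\|x\|^2-\frac{c_\rho}{|G|}\|\widehat x[\rho]\|_\rho^2\Big). \tag{4}$$

*Equality holds if and only if, for all $\mathbf g\in G^k$ and $h\in G$,*

$$f(\mathbf g;\Theta)[h]=\frac{c_\rho}{|G|}\operatorname{Re}\big\langle\rho(g_1\cdots g_kh)^\dagger,\widehat x[\rho]\big\rangle_\rho, \tag{5}$$

*and in that case $f^{(+)}=0$. Equality is attainable whenever $N\ge N_\rho:=(k+1)2^kn_\rho^{k+1}$.*

**Corollary 4.4.** *Suppose that at each iteration at least $N_{\rho_*}$ utility maximizers activate, all aligned to the same $\rho_*$, and that the loss is then minimized under Assumption 4.2. Then the irreps with $\widehat x[\rho]\neq0$ are learned one per iteration, in an order $\rho_1,\rho_2,\dots$ of nonincreasing score. After $t$ iterations the network outputs $\sum_{m\le t}x^{\rho_m}_{g_{1:k}}$, and after the last iteration its loss is zero.*

**On the constants.** The original statements use one constant $C_\rho\in\{1,2\}$, with $C_\rho n_\rho$ in place of $d_\rho$ and $C_\rho$ in place of $c_\rho$. For real and complex irreps they agree with ours. For a quaternionic irrep, Theorem 4.1 needs $C_\rho=2$ while Theorem 4.3 needs $C_\rho=1$. Appendix B.5 shows that neither value works for both.

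## 5 Discussion

The proof assigns each part of the theorem a separate cause. Large irreps are penalized because the orbit of a vector spreads its variance over at least $d_\rho$ directions. Successive steps do not interfere because their outputs are orthogonal. The width is the product of $n_\rho^{k+1}$ matrix indices, $k+1$ interpolation nodes and $2^k$ signs.

**Limitations.** Like the original theorem, these results describe AGF with alignment imposed. They do not show that gradient flow follows AGF, preserves alignment or reaches global optima. The width in Theorem 4.3 is sufficient. Whether exponential width is necessary is a separate question, which we do not address.

## References

- Babai, L., Nikolov, N., and Pyber, L. Product growth and mixing in finite groups. *SODA*, 2008.
- Chughtai, B., Chan, L., and Nanda, N. A toy model of universality: Reverse engineering how networks learn group operations. *ICML*, 2023.
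- Gowers, W. T. Quasirandom groups. *Combin. Probab. Comput.* 17:363–387, 2008.
- Gromov, A. Grokking modular arithmetic. arXiv:2301.02679, 2023.
- He, J., Wang, L., Zhang, F., Chen, S., and Yang, Z. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.
- Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
- Kunin, D., Marchetti, G. L., Chen, F., Karkada, D., Simon, J. B., DeWeese, M. R., Ganguli, S., and Miolane, N. Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.
- Li, C., Liang, Y., Shi, Z., Song, Z., and Zhou, T. Fourier circuits in neural networks and transformers: A case study of modular arithmetic with multiple inputs. arXiv:2402.09469, 2024.
- Marchetti, G. L., Kunin, D., Myers, A., Acosta, F., and Miolane, N. Sequential group composition: A window into the mechanics of deep learning. arXiv:2602.03655, 2026.
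- Morwani, D., Edelman, B. L., Oncescu, C.-A., Zhao, R., and Kakade, S. Feature emergence via margin maximization: Case studies in algebraic tasks. *ICLR*, 2024.
- Nanda, N., Chan, L., Lieberum, T., Smith, J., and Steinhardt, J. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.
- Sarnak, P. and Xue, X. Bounds for multiplicities of automorphic representations. *Duke Math. J.* 64, 1991.
- Serre, J.-P. *Linear Representations of Finite Groups*. Springer, 1977.
- Tian, Y. Composing global solutions to reasoning tasks via algebraic objects in neural nets. arXiv:2410.01779, 2024.
- Toom, A. L. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Math. Doklady*, 1963.
- Vale, R. and Waldron, S. Tight frames and their symmetries. *Constr. Approx.* 21, 2005.

## A Additional Background on Orbit Covariances

For $v\in\mathbb R^G$, let $\Sigma_v=\mathbb E_g\,v_gv_g^\top$. This matrix is positive semidefinite, and

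$$\langle u,\Sigma_vu\rangle=\mathbb E_g\langle u,v_g\rangle^2,\qquad \operatorname{Tr}\Sigma_v=\|v\|^2 .$$

Translations are orthogonal and permute the orbit of $v$, so they commute with $\Sigma_v$. The eigenspaces of $\Sigma_v$ are therefore invariant. If $v\in V_\rho$, those with nonzero eigenvalue lie in $V_\rho$. Since $\langle u,x_g^\rho\rangle=\langle u^\rho,x_g\rangle$, we may define

$$\mu_\rho:=\|\Sigma_{x^\rho}\|_{\rm op}=\max_{u\in V_\rho,\ \|u\|=1}\mathbb E_g\langle u,x_g\rangle^2 .$$

The next lemma contains the only Fourier calculation we need.

**Lemma A.1.** *We have $\mu_\rho=\|\widehat x[\rho]\|_{\rm op}^2/|G|$. If $\widehat x[\rho]$ is invertible, then every function in $V_\rho$ has the form $g\mapsto\langle u,x_g\rangle$ with $u\in V_\rho$.*

*Proof.* Let $X$ be the real matrix with rows $x_g$. Let $M$ be the space of functions $\phi_s[h]=\operatorname{Tr}(\rho(h)^\dagger s)$. Since $\sum_hx[gh]\rho(h)^\dagger=\widehat x[\rho]\rho(g)$, we have

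$$(X\phi_s)[g]=\operatorname{Tr}\big(\rho(g)\,s\,\widehat x[\rho]\big).$$

Taking real parts proves the second claim.

By (H1), $\|X\phi_s\|/\|\phi_s\|=\|s\,\widehat x[\rho]\|_F/\|s\|_F$. So $X$ maps $M$ to $\overline M$ with operator norm $\|\widehat x[\rho]\|_{\rm op}$. Being real, it maps $\overline M$ to $M$ with the same norm. These two spaces are equal or orthogonal, so $X$ has that norm on $M+\overline M$, which is the complexification of $V_\rho$. Complexification preserves operator norms, and $\mathbb E_g\langle u,x_g\rangle^2=\|Xu\|^2/|G|$. ∎

In particular,

$$\kappa_\rho=\mu_\rho\,(\mu_\rho/d_\rho)^{(k-1)/2}. \tag{6}$$

## B Proofs of Stepwise Learning (Section 4)

### B.1 Isolating the Product

Call a function of $k$ variables *centered* if averaging over any one variable, with the others fixed, gives zero.

**Lemma B.1.** *Let $\Omega$ be a finite set, let $F\colon\Omega^k\to\mathbb R$ be centered, and let $a_1,\dots,a_k\colon\Omega\to\mathbb R$. Then*

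$$\mathbb E_\omega\Big[F(\omega)\,\sigma\Big(\sum_ja_j(\omega_j)\Big)\Big]=k!\;\mathbb E_\omega\Big[F(\omega)\prod_ja_j(\omega_j)\Big].$$

*Proof.* Since $\sigma$ is monic of degree $k$, every monomial of $\sigma(y_1+\dots+y_k)-k!\,y_1\cdots y_k$ omits some $y_j$. Averaging first over that $\omega_j$ removes its contribution. ∎

Taking $\Omega=G$ and working coordinatewise gives, for any neuron or network,

$$\mathbb E_{\mathbf g}\langle F,f^{(+)}\rangle=0\qquad\text{for every centered }F\colon G^k\to\mathbb R^G. \tag{7}$$

Taking $\Omega=\{\pm1\}$, $F=\varepsilon_1\cdots\varepsilon_k$ and $a_j(\varepsilon_j)=\varepsilon_jy_j$ gives the polarization identity

$$k!\,y_1\cdots y_k=\mathbb E_\varepsilon\Big[\varepsilon_1\cdots\varepsilon_k\;\sigma\Big(\sum_j\varepsilon_jy_j\Big)\Big]. \tag{8}$$

If $v$ has mean zero, then $\mathbb E_gv_g=0$. The function $\mathbf g\mapsto v_{g_{1:k}}$ is then centered, because the product is uniform as soon as one factor is. This applies to $x$, to every $x^\rho$ and to $r$. Likewise $f^{(\times)}$ is centered, because $\mathbb E_gx_g=0$.

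### B.2 Utility Maximization

For $u\in\mathbb R^G$, define the averaging operator

$$A_uv=\mathbb E_g\,\langle u,x_g\rangle\,v_g .$$

It is a linear combination of translations. It therefore preserves every invariant subspace and commutes with the orthogonal projection onto it.

**Lemma B.2.** *For $v\in V_\rho$ and $u\in\mathbb R^G$,*

$$\|A_uv\|^2\ \le\ \mu_\rho\|u^\rho\|^2\,\|\Sigma_v\|_{\rm op}\ \le\ \frac{\mu_\rho}{d_\rho}\|u^\rho\|^2\|v\|^2 .$$

*Proof.* Let $w$ be a unit vector. By (2), the function $g\mapsto\langle w,v_g\rangle$ lies in $V_\rho$. Also by (2), the $V_\rho$-component of $g\mapsto\langle u,x_g\rangle$ is $g\mapsto\langle u,x^\rho_g\rangle=\langle u^\rho,x_g\rangle$. Orthogonality of the blocks and Cauchy–Schwarz give

$$\langle w,A_uv\rangle^2=\big(\mathbb E_g\langle u^\rho,x_g\rangle\langle w,v_g\rangle\big)^2\le\mu_\rho\|u^\rho\|^2\,\|\Sigma_v\|_{\rm op},$$

which proves the first inequality.

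For $v\ne0$, the top eigenspace of $\Sigma_v$ is a nonzero invariant subspace of $V_\rho$, so it has dimension at least $d_\rho$. Hence $d_\rho\|\Sigma_v\|_{\rm op}\le\operatorname{Tr}\Sigma_v=\|v\|^2$. ∎

**Proof of Theorem 4.1.** The residual is centered, so by (7) only $f^{(\times)}$ contributes to the utility. Using $(r_g)_h=r_{gh}$, we obtain

$$\mathcal U(\theta)=k!\;\mathbb E_{\mathbf g}\Big[\langle w,r_{g_{1:k}}\rangle\prod_j\langle u_j,x_{g_j}\rangle\Big]=k!\,\langle w,A_{u_k}\cdots A_{u_1}r\rangle. \tag{9}$$

*Upper bound.* Split $r$ into its components $x^\rho$. The first inequality of Lemma B.2 gives $\|A_{u_1}x^\rho\|\le\mu_\rho\|u_1^\rho\|$. By the second, each later factor $A_{u_j}$ multiplies the norm by at most $\sqrt{\mu_\rho/d_\rho}\,\|u_j^\rho\|$.

Write $\theta^\rho=(u_1^\rho,\dots,u_k^\rho,w^\rho)$ and $\kappa_*=\max_{\rho\in\mathcal R}\kappa_\rho>0$. For $\|\theta\|=1$, equation (6) and the AM–GM inequality give

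$$\mathcal U(\theta)\le k!\sum_{\rho\in\mathcal R}\kappa_\rho\|w^\rho\|\prod_j\|u_j^\rho\|\le\gamma\sum_{\rho\in\mathcal R}\kappa_\rho\|\theta^\rho\|^{k+1}\le\gamma\kappa_*\sum_{\rho\in\mathcal J}\|\theta^\rho\|^2=\gamma\kappa_* .$$

Since $k+1>2$, equality in the last inequality forces every nonzero $\theta^\rho$ to have $\rho\in\mathcal R$, $\kappa_\rho=\kappa_*$ and $\|\theta^\rho\|=1$. So any $\theta$ attaining $\gamma\kappa_*$ is aligned to one irrep of maximal score.

*Attainment.* Take $\rho\in\mathcal R$ with $\kappa_\rho=\kappa_*$. Let $P$ be the orthogonal projection onto a minimal subspace of the top eigenspace of $\Sigma_{x^\rho}$. This subspace lies in $V_\rho$, so we may put $v=Px=Px^\rho=Pr$. As $P$ commutes with translations,

$$\Sigma_v=P\,\Sigma_{x^\rho}P=\mu_\rho P .$$

Taking traces gives $\|v\|^2=\mu_\rho d_\rho>0$. Also $\langle v,x_g\rangle=\langle v,v_g\rangle$, so $A_vv=\Sigma_vv=\mu_\rho v$. Since $P$ commutes with $A_v$, equations (9) and (6) give

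$$\mathcal U(v,\dots,v)=k!\,\langle v,A_v^kv\rangle=k!\,\mu_\rho^k\|v\|^2=k!\,\kappa_*\|v\|^{k+1}.$$

By (9), $\mathcal U$ is homogeneous of degree $k+1$. Dividing $(v,\dots,v)$ by its norm $\sqrt{k+1}\,\|v\|$ therefore gives utility $\gamma\kappa_*$. ∎

### B.3 Cost Minimization

Consider a network in which every neuron is aligned to some irrep. Let $f_\tau$ be the total output of the neurons aligned to $\tau$, with $f_\tau=0$ if there are none. A neuron outputs a multiple of its weight $w$, so $f_\tau$ takes values in $V_\tau$. By Pythagoras,

$$\mathcal L=\frac12\sum_{\tau\in\mathcal J}\mathbb E_{\mathbf g}\big\|x^\tau_{g_{1:k}}-f_\tau(\mathbf g)\big\|^2. \tag{10}$$

**Proof of Theorem 4.3.** When all neurons are aligned to $\rho$, equation (10) reads

$$\mathcal L(\Theta)=\tfrac12\big(\|x\|^2-\|x^\rho\|^2\big)+\tfrac12\,\mathbb E_{\mathbf g}\big\|x^\rho_{g_{1:k}}-f(\mathbf g;\Theta)\big\|^2 .$$

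By (1), this proves (4). Equality holds exactly when $f(\mathbf g;\Theta)=x^\rho_{g_{1:k}}$ for all $\mathbf g$, which is (5).

In that case $f^{(+)}=x^\rho_{g_{1:k}}-f^{(\times)}$ is centered. By (7) it is orthogonal to itself, so it vanishes.

Lemma B.3 below attains equality with $N_\rho$ neurons. Any further neurons can be set to zero. ∎

**Proof of Corollary 4.4.** Assume (3). By Theorem 4.1, the new neurons are aligned to an irrep $\rho_*$ of maximal score in $\mathcal R$.

The summands of (10) depend on disjoint sets of neurons. Those of previously learned irreps are already zero, and that of $\rho_*$ can be made zero by Theorem 4.3. The others are constant. Every minimizer therefore satisfies (3) with $\mathcal R$ replaced by $\mathcal R\setminus\{\rho_*\}$. The induction ends when $\mathcal R$ is empty and the residual is zero. ∎

### B.4 Constructing Solutions

**Lemma B.3.** *If $\widehat x[\rho]$ is invertible, then some network of $(k+1)2^kn_\rho^{k+1}$ neurons aligned to $\rho$ computes $\mathbf g\mapsto x^\rho_{g_{1:k}}$.*

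*Proof.* Write $x^\rho[g]=\operatorname{Re}\operatorname{Tr}(\rho(g)s)$, so that

$$x^\rho_{g_{1:k}}[h]=\operatorname{Re}\operatorname{Tr}\big(\rho(g_1)\cdots\rho(g_k)\cdot\rho(h)s\big).$$

The trace of this product of $k+1$ matrices expands into $n_\rho^{k+1}$ terms. The real part of each has the form

$$\operatorname{Re}\big(z_0[h]\,z_1[g_1]\cdots z_k[g_k]\big), \tag{11}$$

where $z_1,\dots,z_k$ are entries of $\rho(\cdot)$ and $z_0$ is an entry of $\rho(\cdot)s$. For $j\ge1$, write $z_j=a_j+\mathfrak i\,b_j$ with $a_j,b_j\in V_\rho$ and $\mathfrak i=\sqrt{-1}$.

Lagrange interpolation provides constants $\ell_0,\dots,\ell_k\in\mathbb C$ such that $p(\mathfrak i)=\sum_{m=0}^k\ell_m\,p(m)$ for every polynomial $p$ of degree at most $k$. Apply this to $p(t)=\prod_{j=1}^k(a_j[g_j]+t\,b_j[g_j])$. Each $p(m)$ is real, so (11) equals

$$\sum_{m=0}^k\operatorname{Re}(\ell_mz_0)[h]\;\prod_{j=1}^k(a_j+m\,b_j)[g_j].$$

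Fix $m$ and put $w=\operatorname{Re}(\ell_mz_0)\in V_\rho$. By Lemma A.1, there are $u_j\in V_\rho$ with $\langle u_j,x_g\rangle=(a_j+m\,b_j)[g]$. By (8), the $m$-th summand is computed by the $2^k$ aligned neurons

$$\Big(\varepsilon_1u_1,\ \dots,\ \varepsilon_ku_k,\ \frac{\varepsilon_1\cdots\varepsilon_k}{2^k\,k!}\,w\Big),\qquad\varepsilon\in\{\pm1\}^k .$$

The total number of neurons is $n_\rho^{k+1}\cdot(k+1)\cdot2^k$. ∎

### B.5 Example: The Quaternion Group

Let $G=Q_8$ and $k=2$, and let $\rho$ be the two-dimensional irrep. It is quaternionic, with $c_\rho=1$ and $d_\rho=4$.

First let $\widehat x[\rho]=I$, let $\widehat x[\chi]=0.6^{1/3}$ for one nontrivial one-dimensional irrep $\chi$, and let the other coefficients vanish. Up to the common factor $|G|^{-3/2}$, the scores are $1/2$ for $\rho$ and $0.6$ for $\chi$. So $\chi$ is selected first. Taking $C_\rho=1$ would give $\rho$ the score $1/\sqrt2$ and reverse the order.

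Next let $\widehat x[\rho]=I$ be the only nonzero coefficient. Taking $C_\rho=2$ in place of $c_\rho$ would make the right side of (4) equal to $-\|x\|^2/2$, which no network attains. Two separate constants are therefore needed.

## C Technical Remarks on Related Proofs

The table compares our argument with Appendix B of Marchetti et al. (2026).

| Step | Original proof | This proof |
|---|---|---|
| Removing $f^{(+)}$ | Three separate monomial expansions | Lemma B.1 |
| Selecting the irrep | Iterated convolutions, then an optimization over $k+1$ complex matrices | Cauchy–Schwarz and a trace |
| Bounding the loss | Expansion over neuron pairs, $2^k$ conjugation patterns and $2k+2$ matrix indices | Pythagoras |
| Identifying the output | Substitution of two systems of tensor equations | The equality case of Pythagoras |
| Attaining the bound | Solving those systems with matrix units and roots of unity | Interpolating the target |

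We keep four ingredients from that paper: the split into $f^{(\times)}$ and $f^{(+)}$, the scalar inequality that concentrates a neuron on one block, the expansion into matrix entries, and the use of (8). Our maximizer is a coordinate-free counterpart of their singular-vector construction.

The multiplicity argument in Lemma B.2 goes back to Sarnak and Xue (1991) and Gowers (2008). The lemma is a blockwise form of the convolution inequality of Babai, Nikolov and Pyber (2008). The identity $\Sigma_v=\mu_\rho P$ is an instance of the fact that irreducible orbits are tight frames (see Vale and Waldron, 2005). Lemma B.1 is the orthogonality behind the decomposition of Hoeffding (1948), and Lemma B.3 uses evaluation and interpolation as in Toom (1963). What is new is the observation that these tools yield the whole theorem, with its exact constants and width.
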